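# Predicting Belief Propagation for Integral Network Flow Is EXPTIME-Complete on a Fixed Graph

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Max-product belief propagation (BP) solves several combinatorial optimization problems exactly when the optimum is unique. This is proved in [1] for bipartite matching, and in [2] for minimum-cost flow with linear or piecewise-linear convex costs. In [3], Xu and Lu treat integral flows with arbitrary convex costs, where each message is a vector indexed by the flow value. All three results bound the number of iterations by a quantity that can be exponential in the length of the input. The bound for matching is tight in the worst case up to a constant factor [4], and smoothed bounds for matching and flow are given in [5].

These results do not say how many iterations a *given* network needs. The bound of [3] depends only on two parameters of the residual network, and one may hope that a finer formula gives the true number, at least roughly. The optimum itself can be found in polynomial time [6], so such a formula would be free to use it. In this paper we ask whether the convergence time of BP can be predicted much faster than by running BP. We show that it cannot.

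The closest earlier work that we know concerns other algorithms. Predicting the run of the network simplex or successive shortest path algorithm is NP-hard [7], and predicting the simplex method with Dantzig's rule is PSPACE-complete [8]. Predicting value iteration for Markov decision processes is EXPTIME-complete [9], by a reduction that uses processes of growing size and numbers with exponentially many bits. Our main result uses one fixed graph and short numbers. The hardness comes from the length of the message vectors, which lets a cycle of capacity $u$ store a queue of $u$ bits.

**Contributions:** We study the algorithm of [3], with synchronous updates and zero initial messages, on networks with a unique optimum and integer data written in binary.

- There is a fixed graph on which, with linear costs, it is EXPTIME-complete to decide whether BP has converged after $N$ iterations, for $N$ in binary.
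- Let $W$ be the largest number in the input. For some constant $\eta>0$, no deterministic algorithm with running time $O(W^\eta)$ estimates the convergence time on this graph within a factor $W^\eta$. This needs no complexity assumption, and it is optimal apart from the value of $\eta$.
- On general graphs with convex quadratic costs, it is PSPACE-complete to decide whether the $N$-th estimate is correct, for $N$ in unary. With linear costs the same problem lies in $\mathrm P^{\#\mathrm P}$.

## II. MODEL AND BP ALGORITHM

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. Write $E_v$ for the edges at $v$, and put $\Delta(v,e)=1$ if $e$ leaves $v$ and $\Delta(v,e)=-1$ if $e$ enters $v$. The problem is

$$
\min\sum_{e\in E}c_e(x_e)\quad\text{s.t.}\quad \sum_{e\in E_v}\Delta(v,e)x_e=d_v\ \ (v\in V),\qquad x_e\in\{0,\dots,u_e\}. \tag{1}
$$

We assume that (1) is feasible. The costs have marginal values

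$$c'_e(j):=c_e(j)-c_e(j-1)=a_e+q_e(j-1),$$

where $c_e(0)=0$ and $q_e\ge0$. They are *linear* if every $q_e$ is zero. The numbers $u_e,d_v,a_e,q_e$ are integers written in binary, and $W$ is the largest of their absolute values.

After taking negative logarithms, the algorithm of [3] reads as follows.

1. Set $M^0_{e\to v}(x)=0$ for each edge $e$, each endpoint $v$ of $e$, and each $x\in\{0,\dots,u_e\}$.
2. For $t\ge1$ and each edge $e$ with endpoints $v,w$, taken in either order, set
$$
M^t_{e\to w}(x)=c_e(x)+\min\sum_{f\in E_v\setminus e}M^{t-1}_{f\to v}(x_f).
$$
The minimum is over the values $x_f\in\{0,\dots,u_f\}$ that satisfy conservation at $v$ together with $x_e=x$.
3. For $e=(v,w)$, form the belief $B^t_e=M^t_{e\to v}+M^t_{e\to w}-c_e$, and return a minimizer $\hat x^t_e$.

Suppose that (1) has a unique optimum $x^*$. We call BP *correct at time $t$* if $x^*_e$ is the only minimizer of $B_e^t$ for every $e$. The *convergence time* $\tau$ is the least $N\ge1$ such that BP is correct at all times $t\ge N$. Theorem 1 of [3] gives

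$$\tau\le\left(\left\lfloor \frac{L}{2\delta}\right\rfloor+1\right)n, \tag{2}$$

where $L$ bounds the absolute cost of a simple path in the residual network of $x^*$, and $\delta$ is the least cost of a nontrivial cycle in it. For integer data, $\tau$ is therefore at most polynomial in $n$ and $W$. We use (2) only for upper bounds.

## III. COMPLEXITY OF THE CONVERGENCE TIME

### A. Asks and Bids

We first rewrite BP as a sorting procedure. For $e=(v,w)$ and $1\le j\le u_e$, define

$$
\alpha^t_e(j)=M^t_{e\to w}(j)-M^t_{e\to w}(j-1),\qquad
\beta^t_e(j)=M^t_{e\to v}(j-1)-M^t_{e\to v}(j).
$$

The *asks* $\alpha_e^t(j)$ are sent by $v$ and received by $w$. The *bids* $\beta_e^t(j)$ travel the other way. Both are called *entries*.

By the induction below, each message is convex. It is finite on an interval, which is nonempty because (1) is feasible. We take its increments to be $-\infty$ to the left of this interval and $+\infty$ to the right. The increments of the belief are

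$$B^t_e(j)-B^t_e(j-1)=\alpha^t_e(j)-\beta^t_e(j)-c_e'(j). \tag{3}$$

The next lemma is the integral form of the merging of slopes in [2, Sec. 4.1].

**Lemma 1:** Fix $v$ and $e\in E_v$. Let $z_1\le z_2\le\cdots$ be the *pool* of all entries that $v$ receives at time $t$ on edges other than $e$. Put $z_i=-\infty$ for $i\le0$ and $z_i=+\infty$ beyond the end of the pool. Let $k$ be the total capacity of the out-edges of $v$ other than $e$, minus $d_v$. Then

$$
\begin{aligned}
\alpha^{t+1}_e(j)&=z_{k+j}+c'_e(j)&&\text{if $e$ leaves $v$},\\
\beta^{t+1}_e(j)&=z_{k+1-j}-c'_e(j)&&\text{if $e$ enters $v$}.
\end{aligned}\tag{4}
$$

*Proof:* For $f\in E_v\setminus e$, put $\xi_f=x_f$ if $f$ enters $v$ and $\xi_f=u_f-x_f$ otherwise. Conservation becomes $\sum_f\xi_f=k+\Delta(v,e)x_e$. By induction, $M^t_{f\to v}$ is a convex function of $\xi_f$ whose increments are the entries received on $f$. The minimum $g(s)$ of the sum of these functions subject to $\sum_f\xi_f=s$ is obtained by taking the $s$ smallest increments. Hence $g$ is convex with increments $z_s$. The new message is $c_e(x)+g(k+\Delta(v,e)x)$, which is convex and satisfies (4). ∎

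We say that $v$ *selects* at time $t$ the values $z_i$ that appear in (4). When $d=0$, the lemma has three consequences.

**(F1)** Suppose that $v$ has exactly one in-edge and one out-edge, of equal capacity. Then $v$ passes asks forward and bids backward, changing them only by the marginal cost.

**(F2)** A value selected for an ask is at least the smallest ask received. A value selected for a bid is at most the largest bid received. Indeed, the pool contains exactly $k$ bids.

**(F3)** Give each vertex an integer *price* $p_v$, and start BP with every entry received by $v$ equal to $p_v$. Subtracting $p_v$ from all entries ever received by $v$ turns this run into the run from zero messages for the costs $c_e(x)+(p_v-p_w)x$, where $e=(v,w)$. This changes neither (3) nor the cost of a feasible flow. So we may prescribe prices freely.

### B. Main Theorem and List Programs

**Theorem 1:** There are a directed graph $G_0$ and a constant $\eta>0$ with the following properties. Consider the networks on $G_0$ that have linear costs, $d=0$, and the zero flow as their unique optimum.

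(a) Given such a network and $N$ in binary, it is EXPTIME-complete to decide whether BP is correct at time $N$. The same holds for deciding whether $\tau\le N$.

(b) No deterministic Turing machine with running time $O(W^\eta)$ outputs a number in $[\tau W^{-\eta},\tau W^\eta]$ for every such network.

The proof uses a small programming language. A *list* is a nonempty multiset of integers, written as $Z(1)\le\dots\le Z(|Z|)$. There are four operations:

1. the *merge* $Z\uplus Z'$, which is the multiset union;
2. the *window* $Z[i,j]=(Z(i),\dots,Z(j))$;
3. the *shift* $Z+a$, which adds an integer $a$ to every element;
4. the *stretch* by an integer $q\ge0$, which adds $q(j-1)$ to $Z(j)$.

A *list program* has registers of fixed lengths, each initially filled with copies of one integer. In every *round*, the same sequence of operations computes the new contents of all registers from the old contents. One register of length one is the *output*.

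The *shape* of a program records its operations, their operands, and which windows start at the first element. It omits all other numerical data.

We identify lists of length one with integers. A merge followed by a window gives the minimum or maximum of two integers, and hence the AND or OR of two bits.

### C. Proof of the Main Theorem

*Proof:* By Lemma 1, an iteration sorts pools of at most $mW$ entries, and the finite entries at time $t$ have absolute value at most $tW^2$. So $N$ iterations take time polynomial in $m$, $W$ and $N$. Together with (2), this places both problems of (a) in EXPTIME. It also shows that on a fixed graph $\tau$ is at most $W^{O(1)}$ and is computable in time $W^{O(1)}$. Thus only the value of $\eta$ in (b) can be improved.

For the lower bounds, fix a language $A\subseteq\{0,1\}^*$ that is EXPTIME-hard, is decidable in time $2^{O(|y|)}$ on words $y$, and is not decidable in time $O(2^{|y|})$. Such a language is obtained as the marked union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem [10].

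For a nonempty word $y$, let $X$ be the integer with binary expansion $1y$. There are a one-tape machine and a constant $\kappa\ge1$ such that the machine, started on $1^X$, decides whether $y\in A$ within $X^\kappa$ steps. We may assume that it never moves left of the first cell, halts on that cell, and then repeats its final configuration.

Put $\ell=X^\kappa+2$. Write each configuration as a separator $\#$ followed by $\ell-1$ cells, with the state recorded in the scanned cell. Concatenate the successive configurations into a sequence $\omega_0\omega_1\cdots$ over a fixed alphabet $\Sigma$. This encoding is standard; compare [11]. There is a fixed function $F$ such that

$$\omega_i=F(\omega_{i-\ell-1},\omega_{i-\ell},\omega_{i-\ell+1})\qquad(i>\ell).$$

The prefix $\omega_0\cdots\omega_\ell$ consists of five runs of equal symbols. Moreover, $y\in A$ exactly when $\omega_{\ell^2+1}$ contains the accepting state.

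Let $b^i(\omega)$ be $1$ if $\omega_i=\omega$ and $0$ otherwise, with $b^i(\omega)=0$ for $i<0$. Then, for all $i\ge0$,

$$
b^i(\omega)=[\,i\le\ell\text{ and }\omega_i=\omega\,]\ \vee\!\!\bigvee_{F(\phi,\chi,\psi)=\omega}\!\!\Big(b^{i-\ell-1}(\phi)\wedge b^{i-\ell}(\chi)\wedge b^{i-\ell+1}(\psi)\Big). \tag{5}
$$

We give a program that evaluates (5) in round $i=0,1,\dots$. Three registers hold $0$, $i$ and $-i$. From them we obtain

$$[i\ge a]=\min(\max(i-a+1,0),1),\qquad [i\le a]=\min(\max(-i+a+1,0),1),$$

and hence the first term of (5).

For the other terms we must delay a bit sequence $b^0,b^1,\dots$ by $r\in\{\ell-1,\ell,\ell+1\}$ rounds. Take a register $Q$ of length $r$, initially zero, and update it in round $i$ by

$$Q\leftarrow\big(Q[2,r]-2\big)\uplus\big(b^i+2(r-1)\big). \tag{6}$$

By induction, at the start of round $i$,

$$
Q(j)=\begin{cases}2(j-1)+b^{\,i-r+j-1}&\text{if } i-r+j-1\ge0,\\ -2i&\text{otherwise.}\end{cases}
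$$

These values are nondecreasing in $j$, so the merge in (6) keeps them in order of age. Therefore $\max(Q(1),0)=b^{i-r}$.

We use three such registers for each symbol. The output receives the OR of $b^i(\omega)$ over the accepting symbols $\omega$, so after $\ell^2+2$ rounds it equals $[y\in A]$. The program has no stretch, its shape does not depend on $y$, and its numbers are at most $X^{O(1)}$.

Now apply Lemma 2 below with $J=X$. In time polynomial in $|y|$, it produces an integer $N$ and a network of the required kind on a graph $G_0$ that does not depend on $y$. If $y\notin A$, then $\tau\le N$. If $y\in A$, then BP is not correct at time $N$, and $\tau>XN$. Since EXPTIME is closed under complement, this proves (a).

The lemma also gives $W\le X^{\kappa'}$ for a constant $\kappa'$. Put $\eta=1/(2\kappa')$. An estimate as in (b) is at most $N\sqrt X$ if $y\notin A$, and exceeds $N\sqrt X$ if $y\in A$. It would decide $A$ in time $O(\sqrt X)+|y|^{O(1)}=O(2^{|y|})$, contrary to the choice of $A$. ∎

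### D. Simulation of List Programs

**Lemma 2:** Suppose that a list program with $S$ operations and registers in total has output $b\in\{0,1\}$ after $r\ge1$ rounds, and let $J\ge1$ be an integer. From the program, $r$ and $J$, with numbers in binary, one can construct in polynomial time an integer $N=O(rS)$ and a network with $d=0$ and unique optimum $x^*=0$ such that:

(i) if $b=0$, then $\tau\le N$;

(ii) if $b=1$, then BP is not correct at time $N$, and $\tau>JN$.

The graph depends only on the shape of the program. The costs are linear if the program has no stretch. The number $W$ is bounded by a polynomial in $r$, $J$, $S$ and the largest constant or list length in the program.

*Proof:* The difficulty is that every edge carries messages in both directions, whereas a program needs one-way wires. We open the vertices in three rotating phases, an idea borrowed from the three-beat excitation of parametron circuits [12]. A final gadget turns the output bit into a long-lasting error.

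*Step 1: A circuit.* A *circuit* is a directed graph whose vertices have colours in $\mathbb Z_3$, such that each edge goes from some colour $i$ to colour $i+1$. Edges have capacities $u_e$ and marginal costs $\tilde c_e(j)$. Vertices have offsets $s_v\ge0$, and those of colour $0$ have initial values $\tilde p_v$. The total capacity entering $v$ must be at least $s_v+u_e$ for every out-edge $e$.

A vertex $v$ holds a list $Z_v^t$ at each time $t$ congruent to its colour. At $t=0$ the list consists of copies of $\tilde p_v$, one for each unit of entering capacity. For $t\ge1$,

$$Z_v^t=\biguplus_{e=(w,v)}\Big(Z_w^{t-1}(s_w+j)+\tilde c_e(j)\Big)_{1\le j\le u_e}. \tag{7}$$

Lay out the program in $D=3S$ layers arranged in a cycle, with the registers in layer $0$, and colour each layer by its index modulo $3$. Carry every list from layer to layer through copying vertices, which have zero offset, full capacity and zero cost.

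Each operation takes two layers. First copy its operands to fresh vertices, and then send them to one common fresh vertex. In the second step, an offset and a capacity realize a window, and the marginal costs realize a shift or a stretch.

The last layer feeds the registers. It also sends a copy of the output to an extra vertex $o$ of colour $0$ without out-edges. Set all unspecified initial values to $0$; they do not affect layer $0$ or $o$ at positive multiples of $D$. With $T=Dr$, we have $Z_o^T=b$. Give offset $1$ to every vertex without out-edges, including $o$.

Let $C\ge1$ bound all $|\tilde c_e(j)|$ and $|\tilde p_v|$. Define

$$N=6T+4,\quad R=4JN,\quad \gamma=R(T+1)C,\quad P=6\gamma T,\quad \lambda=(2T-1)\gamma .$$

By (7), all elements of $RZ_v^t$ lie in $[-\gamma,\gamma]$ for $t\le T$.

*Step 2: The network.* Keep the circuit and its capacities, and give its edges the marginal costs $2\gamma+R\tilde c_e(j)\in[\gamma,3\gamma]$. A vertex of colour $0$ gets price $R\tilde p_v$, and the other circuit vertices get price $-P$.

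A *bow-tie* consists of two directed triangles sharing one vertex, the *hub*. Add the following gadgets, each with its own new bow-tie.

- A *drain* for each circuit vertex $v$ with $s_v>0$. This is an edge from $v$ to the hub of a bow-tie whose prices are all $P$. All seven edges have capacity $s_v$.
- A *clock* for each circuit vertex $v$. This is a bow-tie with a directed path from its hub to $v$. The path has length $1$, $2$ or $3$, congruent to the colour of $v$. The hub has price $P$, and the other new vertices have price $-P$. All edges have capacity $K_v$, the total capacity leaving $v$, including the drain edge.
- One *timer*. This is a bow-tie with unit capacities whose prices are all $p^\circ=\lambda+R+\gamma(T+1)$.
- One *latch*. This is a bow-tie with unit capacities whose prices are all $\lambda$. Two further unit edges leave its hub: $f_1$ goes to $o$, and $f_2$ goes to the hub of the timer.

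The six triangle edges of the latch, called *latch edges*, have marginal cost $1$. All other new edges have marginal cost $\gamma$. All prices lie in $[-P,P]$.

Every marginal cost is positive, so the zero flow is the unique optimum. By (F3), it suffices to analyze BP started from these prices. The claims about the graph, the costs and the size of the numbers follow from the construction.

*Step 3: Drains, clocks and timer.* Each of these bow-ties has some capacity $U$ and is attached by one edge of capacity $U$. A pool at its hub has $4U$ entries, of which at most $U$ come from outside the triangles. By Lemma 1, the selected ranks lie in $[U+1,2U]$ if the attaching edge enters the hub, and in $[2U+1,3U]$ otherwise. Hence every selected value lies between the smallest and the largest triangle entry, whatever arrives from outside.

Let the hub have price $p$ and the other four vertices price $p'$. The triangle entries at the hub equal $p$ at time $0$, and $p'\pm\gamma t$ at times $t=1,2$. By (F1), at later times they are values selected three steps earlier, changed by $\pm3\gamma$. Thus every value selected at time $t$ is

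$$\text{within }\gamma t\text{ of }p\ \text{ if }3\mid t,\qquad\text{within }\gamma t\text{ of }p'\ \text{ otherwise.} \tag{8}$$

Call an entry at time $t$ *low* if it is at most $-P+3\gamma t$, and *high* if it is at least $P-3\gamma t$. By (8) and (F1), at every time $t\ge1$ a circuit vertex receives high bids from its drain. The asks from its clock are high if $t$ is congruent to its colour, and low otherwise. The statement about low asks also holds at $t=0$.

Let $\rho^t$ be the bid on $f_2$. For $t\ge1$, (8) gives $\rho^t\ge p^\circ-\gamma t$. No edge leaves the timer, so (F2) gives the reverse inequality. Since $R\le\gamma$,

$$\rho^{T+1}=\lambda+R,\qquad \rho^t\le\lambda\quad(t\ge T+2). \tag{9}$$

*Step 4: BP runs the circuit.* Call a circuit vertex *open* at the times congruent to its colour, and *closed* at the other times. Suppose that $v$ is closed, and consider an in-edge other than its clock edge. The pool contains $K_v$ low asks from the clock, and the selected ranks are at most $K_v$. So the bids that $v$ sends on this edge are low.

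We claim that if $v$ is open at time $t\le T$, then the asks it receives on circuit edges form the list

$$2\gamma t+RZ_v^t. \tag{10}$$

This holds at $t=0$ by the choice of prices. Assume it at time $t$, and let $e$ be a circuit edge leaving an open vertex $v$. By (7), it suffices to show that the $j$-th value selected for $e$ is element $s_v+j$ of (10). For $t=0$ this is clear, since the pool is constant.

Let $t\ge1$. The successors of $v$ have colour $t+1$, so they were closed at time $t-1$. The pool for $e$ therefore consists of

- $K_v-s_v-u_e$ low bids from the other circuit out-edges,
- the list (10), and
- high entries from the clock and the drain.

These three groups are in increasing order, because $-P+3\gamma T<-\gamma$ and $2\gamma T+\gamma<P-3\gamma T$. Lemma 1 selects rank $K_v-u_e+j$, which is element $s_v+j$ of (10). This proves the claim. The edge $f_1$ plays no part, since $o$ has no circuit out-edge.

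Let $\sigma^t$ be the bid on $f_1$, so that $\sigma^0=\lambda$. Since $K_o=1$, the vertex $o$ selects the smallest entry of the pool for $f_1$. For $t\le T$, we get $\sigma^{t+1}=2\gamma t+RZ_o^t-\gamma$ if $3\mid t$, and $\sigma^{t+1}$ is low otherwise. Hence $\sigma^t\le\lambda$ for $t\le T$, and $\sigma^{T+1}=\lambda+Rb$. Together with (9), this yields

$$\min(\sigma^{T+1},\rho^{T+1})=\lambda+Rb,\qquad \min(\sigma^t,\rho^t)\le\lambda\quad\text{for all }t\ne T+1. \tag{11}$$

Note that (11) holds whatever the circuit does after time $T$.

*Step 5: The latch stores the output.* At the hub of the latch, the pool for a latch edge consists of three triangle entries, $\sigma^t$ and $\rho^t$. For both in-edges and out-edges, Lemma 1 selects $z_4$, the second largest of the five.

This value is at least the smallest triangle entry, and at least $\min(\sigma^t,\rho^t)$. It is at most the maximum of $\min(\sigma^t,\rho^t)$ and the largest triangle entry. The triangle entries equal $\lambda\pm t$ at times $t\le2$. At later times they are values selected three steps earlier, changed by $\pm3$.

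By (11) and induction, every value $\zeta^t$ that this hub selects for a latch edge at time $t$ satisfies

$$
\begin{aligned}
\zeta^t&\ge\lambda+R-t&&\text{if }b=1\text{ and }t\in\{T+1,T+4,\dots\},\\
\zeta^t&\le\lambda+t&&\text{otherwise.}
\end{aligned}\tag{12}
$$

*Step 6: The case $b=1$.* Let $e$ be a latch edge leaving the hub, and let $t\ge T+4$ with $t\equiv1\pmod 3$. The ask on $e$ has the form $\zeta^{t-1}+1$, so it is at most $\lambda+t$. The bid has the form $\zeta^{t-3}-3$, so it is at least $\lambda+R-t$. By (3),

$$B_e^t(1)-B_e^t(0)\le 2t-R-1.$$

For $t\le R/2=2JN$, the only minimizer is therefore $1\ne x_e^*$. This applies to $t=N$ and to some $t\in[JN,JN+2]$, which proves (ii).

*Step 7: The case $b=0$.* No edge enters the latch from outside, and every edge other than the latch edges has marginal costs at least $\gamma$. Induction with (F2) gives, for all $t$:

- bids on edges other than the latch edges are at most $P-\gamma t$;
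- asks on latch edges are at least $\lambda+t$;
- all asks are at least $\min(0,-P+\gamma t)$.

For $t\ge N=6T+4$, every increment (3) on an edge other than the latch edges is therefore at least $4\gamma-3\gamma>0$.

By (12), the bids on latch edges at time $6T$ are at most $\lambda+6T$. For $t\ge6T$ we have $P-\gamma t\le\lambda+12T-t$. So (F2) shows inductively that these bids are at most $\lambda+12T-t$ at all times $t\ge6T$. On a latch edge, (3) is then at least $2t-12T-1$, which is positive for $t\ge N$.

Thus $0$ is the only minimizer of every belief at every time $t\ge N$. This proves (i). ∎

All the inequalities for beliefs in Steps 6 and 7 are strict, so the lower bounds do not depend on how ties are broken.

## IV. RELATION TO QUADRATIC COSTS AND CONTINUOUS FLOW

Theorem 1 uses exponentially many iterations. With quadratic costs, BP can operate on all entries of a long message at once, and polynomially many iterations are already hard to predict.

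**Theorem 2:** Given a network with a unique optimum and an integer $N$ in unary, it is PSPACE-complete to decide whether BP is correct at time $N$. For linear costs, the problem lies in $\mathrm P^{\#\mathrm P}$.

*Proof:* A message value can be computed recursively by enumerating the minimization in step 2 of the algorithm. The depth is $N$, and the finite values have polynomially many bits. Since $x^*$ is computable in polynomial time [6], the problem lies in PSPACE.

For hardness, we first show how to split a list $z_0\le\dots\le z_{2^{k+1}-1}$ with elements in $[0,K)$ into its even-indexed and odd-indexed elements. Stretch it by $K$. Then, for $h=k,k-1,\dots,1$, shift the upper half by $-K2^h$ and merge it with the lower half.

Before the step for $h$, the list consists of the numbers $z_i+K(i\bmod 2^{h+1})$. Its upper half consists exactly of those for which binary digit $h$ of $i$ is $1$, so the step preserves this description with $h-1$ in place of $h$. The final list consists of the numbers $z_i+K(i\bmod2)$. Its lower half, and its upper half shifted by $-K$, are the two required lists.

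Encode a truth table $b=(b_i)_{0\le i<2^k}$ by the list $\langle b\rangle=(2i+b_i)_i$. Splitting $\langle b\rangle\uplus\langle b'\rangle$ with $K=2^{k+1}$ gives $\langle b\wedge b'\rangle$ and $\langle b\vee b'\rangle$ in $O(k+1)$ operations.

To encode the variable given by digit $h$, start from the list $(0)$ and apply $Z\mapsto Z\uplus(Z+w_s)$ for $s=0,\dots,k-1$. Here $w_s=2^{s+1}$ for $s\ne h$, and $w_h=2^{h+1}+1$. For its negation, start from $(1)$ and take $w_h=2^{h+1}-1$. To quantify the variable of the top digit, take the AND or OR of the lower half of $\langle b\rangle$ and the upper half shifted by $-2^k$.

So one round of a program of polynomial size evaluates a given quantified Boolean formula in conjunctive normal form. That problem is PSPACE-complete [10]. Lemma 2 with $r=J=1$ gives a polynomially bounded $N$, which proves hardness.

Now let the costs be linear. For a message $\mu$ on an edge $e$, let $\Phi_\mu(\theta)$ count its entries that are at most $\theta$. By Lemma 1,

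$$\Phi_\mu(\theta)=\min\Big(u_e,\ \max\Big(0,\ \sum_{\nu}\Phi_\nu(\theta\pm a_e)-k_\mu\Big)\Big). \tag{13}$$

Here $\nu$ runs over the messages in the pool, and the sign and the integer $k_\mu$ are explicit. The function $\Phi_\mu$ equals $0$ below the smallest entry of $\mu$, and $u_e$ from the largest entry on. In between, the truncation in (13) has no effect.

Suppose that these two extreme entries are known for all messages before time $t$. Unfolding (13) then writes the inner sum at time $t$ as a sum of polynomial-time computable integers, indexed by walks of length at most $t$. A #P oracle evaluates such a sum. Finite entries lie in $[-tW,tW]$, so binary search finds any chosen entry at time $t$, including the extreme ones. We proceed in this way up to $t=N$. The beliefs are convex, so the signs of (3) on either side of each $x_e^*$ decide correctness. ∎

**Remark 1:** Theorem 1 also holds for the continuous algorithm of [2]. With linear costs and integer data, its messages are piecewise linear with integer breakpoints, and their slopes obey (4). Its initial messages vanish on all of $\mathbb R$, so in the first iteration a rank outside the pool yields $p_v$ in place of $\pm\infty$. In our networks, such ranks occur only for bids sent by circuit vertices. At time $0$, the proof uses only that the values selected for these bids are at most $p_v$.

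**Remark 2:** Large capacities are necessary in Theorem 1(a) unless PSPACE equals EXPTIME. If the capacities are written in unary, all entries of one iteration fit in polynomial space, so both problems lie in PSPACE.

**Remark 3:** Without uniqueness of the optimum, it is EXPTIME-hard on $G_0$ to decide whether the sets of minimizers of the beliefs are eventually constant. To see this, give the latch edges cost $0$. Then (12) becomes $\zeta^t=\lambda+R$ in the first case and $\zeta^t=\lambda$ in the second. If $b=0$, the beliefs on the latch edges are always constant functions, and the argument of Step 7 applies to all other edges. If $b=1$, the increment in Step 6 takes each of the values $-R$ and $R$ infinitely often.

## V. CONCLUSION

BP for integral network flow converges whenever the optimum is unique, but before converging it can carry out an arbitrary exponential-time computation. This happens on one fixed graph, with linear costs and with the zero flow as the optimum. Consequently, no efficiently computable refinement of the bound (2) is close to the true convergence time on every network. Our construction relies on synchronous, undamped updates, and we have not tried to make $G_0$ small or $\eta$ large. It remains to determine which small graphs allow efficient prediction, and whether damping or a random schedule removes the hardness.
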